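# Towards the Limits of Doubly Stochastic Optimization: A Lifting Theorem for Partial Derivatives of Ill-Conditioned Finite Sums

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Doubly stochastic methods minimize an average of $n$ strongly convex functions of $d$ variables by reading one partial derivative of one component at a time. We prove a lifting theorem for this oracle. It multiplies by $\Omega(d)$ any lower bound that holds when each query reveals a component on a whole small ball, at the price of doubling the dimension and polynomially increasing the condition number $\kappa$ and the required precision.

As a consequence, if $\kappa\ge (nd)^C$ and $d\ge C\ln(3n)$ for an absolute constant $C$, locating the minimizer to within $1/\kappa$ takes
$$\Omega\Big(d^2\log\kappa+\frac{n\,d^{3/2}}{\sqrt{\log(nd)}}\Big)$$
partial derivatives. This holds for every randomized algorithm, even with exact real answers. The bound is tight for constant $n$. For large $n$ it rules out polylogarithmically many data passes, although that many suffice with function values when $n\ge d$ and $n$ and $\kappa$ are polynomial in $d$.

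**CCS Concepts:** Theory of computation → Convex optimization; Oracles and decision trees

**Keywords:** Coordinate Descent; Variance Reduction; Oracle Complexity

## 1. INTRODUCTION

Models with many examples and many parameters invite sampling along both axes. Zhang *et al.* [23] train a query auto-completion model with about 20 million parameters in this way. Each step takes a mini-batch of examples and a single coordinate. They show linear convergence and measure cost in *entire data passes*, where one pass is $nd$ partial derivatives. Several other methods use the same access [14, 17, 21, 24].

A step of such a method is $d$ times lighter than a full-gradient step. What matters is whether the total cost is lighter too. For $\kappa\le n$, variance reduction already needs only logarithmically many passes, so the question concerns ill-conditioned problems. There, acceleration takes $\tilde O(\sqrt{\kappa/n})$ passes [1] and cutting planes take $O(d\log\kappa)$ passes. Could a clever choice of examples and coordinates always bring this down to a few passes?

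We show that it cannot. For polynomially large $\kappa$ and $d\ge C\ln(3n)$, every algorithm needs $\Omega(\sqrt{d/\log(nd)})$ passes.

**The Problem and Its Challenge.** Lower bounds for full gradients cannot simply be multiplied by $d$. On the usual hard instances, one coordinate often reveals what the algorithm needs to know. Counting bits does not work either, because one exact real number can encode many parameters. The algorithm may also take differences at arbitrarily fine scales, or search for the kinks of a function. All of this must be made useless while every component stays convex.

**Our Approach.** We place a hard problem on a subspace of half the dimension and add a random function that vanishes on that subspace. This barely changes the optimization problem. However, it masks the gradient like a secret-sharing scheme: a few coordinates read near one point reveal almost nothing. A fixed convex function, also negligible on the subspace, restores convexity. We then simulate any algorithm while consulting the original problem only once per $\Omega(d)$ queries.

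Our contributions are as follows.

- We prove a lifting theorem from ball queries to partial derivatives, for any $n$ and any Lipschitz convex components, with polynomial loss in conditioning and precision (Theorem 3.7).
- We deduce the lower bound in the abstract (Theorem 4.3). In particular, for a single function with $d\ge 2C$ and $\kappa\ge d^C$, the randomized complexity is $\Theta(d^2\log\kappa)$.
- We separate two scalar oracles. For $d\le n\le d^{O(1)}$ and $\kappa=(nd)^C$, partial derivatives need $\tilde\Omega(\sqrt d)$ times as many queries as function values (§4.3).

These are worst-case statements about black-box components. We have not optimized $C$, and we do not prove a matching upper bound for large $n$.

## 2. PARTIAL DERIVATIVE AND DATA PASS

**Terminology.** Norms are Euclidean unless marked otherwise, and $B(z,r)$ is a closed ball.

*Instance:* Functions $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, each 1-strongly convex with a $\kappa$-Lipschitz gradient, where $\kappa\ge2$. Their average $F$ has its minimizer $x^*$ in $B(0,1)$. We call this class $\mathcal F(n,d,\kappa)$.

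*Query:* A triple $(i,j,x)$ with any $x\in\mathbb R^d$. The answer is the exact real number $\partial_jf_i(x)$. Function values are not returned. A mini-batch or a block of coordinates counts as several queries.

*Algorithm:* Any adaptive randomized procedure, with unlimited time and memory. On every instance it must output $\hat x$ with $\|\hat x-x^*\|\le1/\kappa$ with probability at least $2/3$.

*Complexity:* $Q(n,d,\kappa)$ is the least worst-case number of queries of such an algorithm. The number of data passes is $Q/(nd)$.

**Example 1 (Reading the Input).** Let $f_i(x)=\frac12\|x-b_i\|^2$. The minimizer is the mean of the $b_i$, and a query reveals one entry of one $b_i$. Counting unknowns in this way explains one pass and no more.

**Example 2 (One Coordinate Replaces a Gradient).** Suppose one unknown component contains a hinge term with a dense normal vector, and the others do not. At a point where the hinge is active, one partial derivative per component identifies it. The search costs $n+d$ queries, whereas full gradients would cost about $nd$. So coordinate sampling can save a large factor on natural instances.

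## 3. SUBSPACE-MASKING APPROACH

### 3.1 Design Overview

We turn a base problem in dimension $m=\lfloor d/2\rfloor$ into a random instance of $\mathcal F(n,d,\kappa)$ in three stages.

1. Each base component is replaced by a smoothed random polyhedral approximation. Near a point chosen without knowledge of the randomness, it is affine with high probability.
2. Space is covered by much smaller cells, and each cell receives an independent Gaussian affine mask.
3. A fixed function is added to make the sum strongly convex.

For a small group of nearby queries, the contribution of the base problem equals a bounded shift of the masks. Such a shift is statistically almost invisible.

### 3.2 Problem Formulation

A *base instance* consists of convex 1-Lipschitz functions $g_1,\dots,g_n:\mathbb R^m\to\mathbb R$ with $|g_i(0)|\le1$. Let $G$ be their average and $G^*$ its minimum over $B(0,1)$.

A *ball query* $(i,z)$ returns the entire restriction of $g_i$ to $B(z,\rho)$. It is therefore at least as informative as the value and all derivatives at $z$. Let $Q_{\rm ball}(n,m,\varepsilon,\rho)$ be the least number of ball queries with which a randomized algorithm finds, on every base instance and with probability at least $0.6$, a point $z\in B(0,1)$ with $G(z)\le G^*+5\varepsilon$.

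Throughout §3, fix $\varepsilon,\rho\in(0,1/10]$ and a query budget $T\ge1$. We write *poly* for a quantity at most $(ndT/(\varepsilon\rho))^{O(1)}$, with an absolute exponent, that does not depend on the base instance.

**Table 1: Main notation**

| Symbol | Description |
|---|---|
| $V$, $\Pi$ | Subspace carrying the base problem; projection onto $V^\perp$ |
| $A$ | $m\times d$ matrix with orthonormal rows spanning $V$ |
| $r$, $\delta$ | Radius for local affine pieces; margin between pieces |
| $h_i$ | Smoothed polyhedral approximation of $g_i$ |
| $\varphi_c$, $\ell_{i,c}$ | Weight of cell $c$; its mask in component $i$ |
| $H$ | Fixed convexifying function |

### 3.3 Masking Function

We need a subspace whose orthogonal complement can imitate any vector on any small set of coordinates. We also need a partition of unity with little overlap.

**LEMMA 3.1.** *There is an absolute $c_0>0$ such that, for every $d\ge2$, some $m$-dimensional subspace $V\subset\mathbb R^d$ has the following property. For all $s\in\mathbb R^d$ and $J\subset[d]$ with $|J|\le c_0d$, there is $u\in V^\perp$ with $u_j=s_j$ for $j\in J$ and $\|u\|\le\|s\|/\sqrt{c_0}$.*

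**LEMMA 3.2.** *For $0<\eta\le1$ there is a locally finite $C^2$ partition of unity $(\varphi_c)$ on $\mathbb R^d$ whose supports, called cells, have diameter at most $\eta$. Every point lies in at most $d+1$ cells. First and second derivatives are bounded by $(d/\eta)^{O(1)}$, and at most $(d/\eta)^{O(d)}$ cells meet $B(0,5)$.*

Both are proved in Appendix A.1.

**Polyhedral approximation.** Set $r=\rho/(4T)$ and $\beta=\varepsilon r^2/64$. Let $\mathcal P\subset B(0,6)\subset\mathbb R^m$ be a $\beta$-net of that ball with at most $(1+12/\beta)^m$ points. Set
$$\lambda=\beta^{-1}\ln(100n|\mathcal P|),\qquad \delta=\frac1{100T\lambda}\le\beta .$$
Let $\hat g_i(z)=g_i(z)+\frac\varepsilon2\|z\|^2$. For $p\in\mathcal P$, let $a_{i,p}$ be the affine tangent to $\hat g_i$ at $p$ given by the least-norm subgradient. Its slope has norm at most 2.

Draw independent exponential *bonuses* $b_{i,p}$ of rate $\lambda$, and define
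$$\tilde g_i=\max_{p\in\mathcal P}\,(a_{i,p}+b_{i,p}),\qquad h_i(z)=\min_{z'}\Big\{\tilde g_i(z')+\frac8\delta\|z'-z\|^2\Big\}.\tag{3.1}$$
Thus $h_i$ is a Moreau envelope. It is convex and 2-Lipschitz, and its gradient is $16/\delta$-Lipschitz.

Call $p$ *local* to $z$ if $\|p-z\|\le r$. Define $h_i^z$ by (3.1) using only the points local to $z$. Call $(i,z)$ *clear* if one local value $a_{i,p}(z)+b_{i,p}$ exceeds all the other local values by more than $\delta$. Let $\mathcal E_1$ be the event that every bonus is at most $\beta$. It has probability at least $0.99$.

**LEMMA 3.3.** *Let $\|z\|\le5$. The pair $(i,z)$ is clear with probability at least $1-\lambda\delta$ over its local bonuses. On $\mathcal E_1$:*

1. *$h_i=h_i^z$ in a neighborhood of $z$;*
2. *$g_i(z)-5\beta\le h_i(z)\le\hat g_i(z)+\beta$;*
3. *if $(i,z)$ is clear, then $h_i$ is affine on $B(z,\delta/8)$.*

The proof is given in Appendix A.2.

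**Masks.** Apply Lemma 3.2 with $\eta=\delta/16$, and keep the cells that meet $B(0,5)$. A cell is *inner* if it meets $B(0,3)$, and *outer* otherwise. Identify affine functions with their coefficient vectors in $\mathbb R^{d+1}$.

For an inner cell, let $\mathcal L_c$ consist of the functions $\langle u,\cdot\rangle$ with $u\in V^\perp$. For an outer cell, let $\mathcal L_c$ consist of all affine functions. Independently for each $i$ and $c$, let $\ell_{i,c}$ be $M$ times a standard Gaussian element of $\mathcal L_c$. Here $M=100C_1T\sqrt{Td}$, with the absolute constant $C_1$ fixed in Appendix A.4. Define
$$N_i(x)=\sum_c\varphi_c(x)\,\ell_{i,c}(x).$$
This function vanishes on $V\cap B(0,3)$.

### 3.4 Composite Objectives

Fix a radial $C^2$ cutoff $\chi$ that equals 1 on $B(0,4)$ and 0 outside $B(0,5)$. Its values and first two derivatives are bounded by absolute constants. The lifted components are
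$$f_i(x)=\chi(x)\big[h_i(Ax)+N_i(x)\big]+H(x).\tag{3.2}$$

**LEMMA 3.4.** *There are a function $H$, independent of the base instance and of the randomness, and an event $\mathcal E_2$ of probability at least $0.99$, such that the following hold on $\mathcal E_1\cap\mathcal E_2$.*

1. *Each $f_i$ is $2\varepsilon$-strongly convex on $\mathbb R^d$ and has a poly-Lipschitz gradient.*
2. *The average $F$ is minimized in $B(0,3)$.*
3. *If $F(x)\le\min F+\varepsilon$, the projection $\bar z$ of $Ax$ onto $B(0,1)$ satisfies $G(\bar z)\le G^*+5\varepsilon$.*

See Appendix A.3 for the proof. For a sufficiently large $\kappa=\text{poly}$, and every larger $\kappa$, the functions $f_i(3x)/(18\varepsilon)$ form an instance of $\mathcal F(n,d,\kappa)$. Solving that instance gives a point as in part 3. We suppress this rescaling from now on.

### 3.5 Simulation

Take an algorithm for $\mathcal F(n,d,\kappa)$ that stops after at most $T$ queries, whatever answers it receives. Let $U=(\ell_{i,c})$ be the Gaussian vector of all masks. Write the $t$-th query as $(i_t,j_t,x_t)$ and put $z_t=Ax_t$. Its true answer is $y_t+\partial_{j_t}H(x_t)$, where
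$$y_t=\sigma_t+\langle\omega_t,U\rangle,\qquad \sigma_t=\partial_{j_t}\big[\chi\cdot(h_{i_t}\circ A)\big](x_t).\tag{3.3}$$
The vector $\omega_t$ represents the linear functional $U\mapsto\partial_{j_t}[\chi N_{i_t}](x_t)$. It depends only on the query.

#### 3.5.1 Algorithm

Let $k=\lceil c_0d\rceil$. The simulator never draws $U$, and it draws a bonus only when it first needs it. A query with $\|x\|\ge5$ is answered by $\partial_jH(x)$ and otherwise ignored. The remaining queries $t=1,2,\dots$ are handled as follows.

**I.** Join two queries if they have the same component index and their points $z$ are within $2r$. Call the connected components *clusters*. A cluster is *open* if it contains at least $k$ queries, and *closed* otherwise.

**II.** If the cluster of query $t$ is open and contains no previously open cluster, make the ball query $(i_t,z_t)$.

**III.** For each $s\le t$ in an open cluster, compute $\hat\sigma_s$ by (3.3) with $h_{i_s}^{z_s}$ in place of $h_{i_s}$. For each $s\le t$ in a closed cluster, set $\hat\sigma_s=0$.

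**IV.** By a fixed rule, write $\omega_t=\sum_{s<t}\alpha_s\omega_s+\omega_t^\perp$, with $\omega_t^\perp$ orthogonal to all earlier $\omega_s$.

**V.** Draw a fresh standard normal $Z_t$. Answer $y_t+\partial_{j_t}H(x_t)$, where
$$y_t=\hat\sigma_t+\sum_{s<t}\alpha_s(y_s-\hat\sigma_s)+M\|\omega_t^\perp\|Z_t.\tag{3.4}$$

When the algorithm outputs $\hat x$, the simulator outputs the projection of $A\hat x$ onto $B(0,1)$.

**REMARK 3.5 (OPENING A CLUSTER).** *The numbers $\hat\sigma_s$ are recomputed at every step. When a cluster opens, the simulator keeps its earlier answers and revises its view of the masks that produced them.*

#### 3.5.2 Query Complexity

Each ball query is triggered by at least $k$ queries that had never been in an open cluster. Hence there are at most $T/k$ ball queries.

These suffice for Step III. Every member $z_s$ of an open cluster is within $2r(T-1)$ of the center of a ball query to the same component. All points local to $z_s$ are therefore within $\rho/2$ of that center, so their tangents are known.

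#### 3.5.3 Correctness

**LEMMA 3.6.** *For every base instance, the simulation and the true run on (3.2) can be coupled with the same bonuses so that, with probability at least $0.98$, either $\mathcal E_1$ fails or the two runs coincide.*

Appendix A.4 contains the proof. We can now state the lifting theorem.

**THEOREM 3.7.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n,T\ge1$, $d\ge2$, $\varepsilon,\rho\in(0,1/10]$, and $\kappa\ge(ndT/(\varepsilon\rho))^{C_0}$. If $Q(n,d,\kappa)\le T$, then*
$$Q_{\rm ball}(n,\lfloor d/2\rfloor,\varepsilon,\rho)\le\frac T{c_0d}.$$

PROOF. With probability at least $0.98\cdot\frac23$, both $\mathcal E_1$ and $\mathcal E_2$ hold and the true run succeeds. By Lemma 3.4, its output then solves the base problem. By Lemma 3.6, the simulator succeeds with probability at least $0.98\cdot\frac23-0.02>0.63$. It makes at most $T/k$ ball queries. □

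## 4. LOWER BOUNDS

### 4.1 Base Instances

We lift two bounds. Both are assembled from known constructions (§5). We prove them in full because they must survive ball queries.

**LEMMA 4.1.** *Let $m\ge8$ and $L\ge1$ be integers, $\varepsilon=64^{1-L}/(100\sqrt m)$, and $\rho=\varepsilon/(20mL)^4$. Then $Q_{\rm ball}(n,m,\varepsilon,\rho)\ge mL/8$ for every $n$.*

**LEMMA 4.2.** *If $m\ge144\ln(400nm)$, then*
$$Q_{\rm ball}\Big(n,m,\frac1{nm},\frac1m\Big)\ge\frac{n\sqrt m}{288\sqrt{\ln(400nm)}}.$$

The proofs appear in Appendices A.5 and A.6.

### 4.2 Main Result

**THEOREM 4.3.** *There are absolute constants $c,C>0$ such that, whenever $d\ge C\ln(3n)$ and $\kappa\ge(nd)^C$,*
$$Q(n,d,\kappa)\ge c\Big(d^2\ln\kappa+\frac{n\,d^{3/2}}{\sqrt{\ln(nd)}}\Big).$$

PROOF. Put $T=Q(n,d,\kappa)$. Proposition 4.4 below gives $T=O(nd^2\ln\kappa)$.

Use Lemma 4.1 with $L=\lceil\ln\kappa/(30C_0)\rceil$. Then
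$$\frac{ndT}{\varepsilon\rho}\le(nd\ln\kappa)^{O(1)}\kappa^{1/(3C_0)},$$
which is at most $\kappa^{1/C_0}$ when $C$ is large. Theorem 3.7 gives $T\ge c_0d\cdot mL/8=\Omega(d^2\ln\kappa)$.

For large $C$, the hypothesis of Lemma 4.2 also holds. Its parameters give $ndT/(\varepsilon\rho)\le(nd\ln\kappa)^{O(1)}\le\kappa^{1/C_0}$. Theorem 3.7 then yields the second term. Average the two bounds. □

### 4.3 Methods for Comparison

The following upper bounds put Theorem 4.3 in context, and we claim no novelty for them. Part 1 is the center-of-gravity method. Part 2 uses the inner and outer approximations of Dong *et al.* [10], with the two kinds of update counted separately.

**PROPOSITION 4.4.** *Deterministic algorithms solve $\mathcal F(n,d,\kappa)$ with*

1. *$O(nd^2\log\kappa)$ partial derivatives, or*
2. *$O((nd+d^2)\log^2\kappa)$ exact component values $f_i(x)$ and no derivatives.*

The proof is in Appendix A.7.

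**Table 2: Number of scalar queries. The first row assumes $d\ge2C$ and $\kappa\ge d^C$. The second assumes $\kappa=(nd)^C$ and large $d$.**

| Setting | Partial derivatives, lower | Partial derivatives, upper | Values, upper |
|---|---|---|---|
| $n=1$ | $\Omega(d^2\log\kappa)$ | $O(d^2\log\kappa)$ | $O(d^2\log^2\kappa)$ |
| $d\le n\le d^{O(1)}$ | $\Omega(nd^{3/2}/\sqrt{\log d})$ | $O(nd^2\log d)$ | $O(nd\log^2d)$ |

In the first row, no coordinate method improves by more than a constant factor on computing whole gradients. In the second row, function values are polynomially more useful than partial derivatives. The construction shows why: a value measured on $V\cap B(0,3)$ is unaffected by the masks, while a coordinate direction leaves $V$ and picks them up.

## 5. RELATED WORK

Variance reduction has been combined with coordinate sampling in multi-stage methods [17, 24], single-stage methods [14, 23], and accelerated methods [21]. Their guarantees depend polynomially on the condition number. Any implementation that accesses the components only through partial derivatives is subject to Theorem 4.3.

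Nemirovski and Yudin [19] developed the nested-cube lower bound for subgradient queries. Braun *et al.* [6] proved a tight randomized version using random perturbations, and Lemma 4.1 follows that pattern. Woodworth and Srebro [22] proved finite-sum lower bounds for whole gradients in high dimension. Arjevani and Shamir [2] treated coordinate steps within a restricted class of algorithms. Quadratic or nearly quadratic lower bounds in $d$ have been obtained for one-bit oracles [5] and for exact values of a single function [16]. To our knowledge, no earlier result gives Theorem 4.3 or a general reduction to exact partial derivatives.

Lemma 4.2 combines a variant of the wall function of Bubeck *et al.* [7] with a chain whose links have random owners, a device also used in [25]. Oracles that reveal a small ball appear in [8].

The lifting proof borrows several tools. Hiding a message in a random coset is the idea of the wiretap channel of type II [20]. We use Kashin's subspaces [15], exponential shifts [18], diagonally shifted grids [9], and local smoothing [13]. The term *lifting* comes from communication complexity [11]. The new steps are the convex realization of masks that vary from cell to cell, and the simulation of exact answers at arbitrary points.

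## 6. CONCLUSION AND DISCUSSION

Every lower bound for ball queries yields a bound $\Omega(d)$ times larger for partial derivatives, at polynomial cost in conditioning and precision. For $\kappa\ge(nd)^C$ and $d\ge C\ln(3n)$, this determines the complexity of a single function and forces $\Omega(\sqrt{d/\log(nd)})$ data passes for finite sums.

Some polynomial requirement on $\kappa$ is necessary, since $\tilde O(1+\sqrt{\kappa/n})$ passes always suffice [1]. We do not know the smallest exponent that works. The theorem also does not cover algorithms that exploit a known formula for the loss, such as the softmax in [23].

## APPENDIX

## A. THEORETICAL ANALYSIS

### A.1 Proofs of Lemmas 3.1 and 3.2

PROOF OF LEMMA 3.1. Kashin's theorem [15] gives an absolute $a\in(0,1]$ and a subspace $V$ of dimension $\lfloor d/2\rfloor$ on which $\|v\|_1\ge a\sqrt d\|v\|$. Put $c_0=a^2/4$. For a unit vector $v\in V$ and $|J|\le c_0d$,
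$$a\sqrt d\le\sqrt{|J|}+\sqrt d\,\|v_{J^c}\|.$$
Hence $\|v_J\|^2\le1-c_0$. Every $e$ supported on $J$ therefore satisfies $\|\Pi e\|\ge\sqrt{c_0}\|e\|$.

The map $e\mapsto\Pi e$ is the adjoint of the restriction map $V^\perp\to\mathbb R^J$. So the restriction map is onto and has a right inverse of norm at most $1/\sqrt{c_0}$. □

PROOF OF LEMMA 3.2. Let $s=\eta/\sqrt d$. Take $d+1$ grids of cubes of side $s$, shifted by $\frac{ls}{d+1}(1,\dots,1)$ for $l=0,\dots,d$. Each coordinate of a point is at distance less than $s/(2d+2)$ from a grid value in at most one grid. Hence, in some grid, the point has depth at least $s/(2d+2)$ in its cube.

Give each cube a product of one-dimensional $C^2$ bumps with values in $[0,1]$. Choose it to equal 1 at depth at least $s/(2d+2)$, and 0 outside the cube and at depth at most $s/(4d+4)$. At every point these products sum to between 1 and $d+1$. Dividing by the sum gives $(\varphi_c)$. The derivative bounds follow from the product and quotient rules, and the count follows from the side length. □

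### A.2 Proof of Lemma 3.3

PROOF. Condition on which local point has the largest value and on the bonuses of all the others. By memorylessness, the winner's lead stochastically dominates an exponential variable of rate $\lambda$. It exceeds $\delta$ with probability at least $e^{-\lambda\delta}\ge1-\lambda\delta$.

For $z',p\in B(0,6)$, strong convexity and the slope bound give
$$\tfrac\varepsilon2\|z'-p\|^2\le\hat g_i(z')-a_{i,p}(z')\le4\|z'-p\|.$$
On $\mathcal E_1$, therefore, $\hat g_i-4\beta\le\tilde g_i\le\hat g_i+\beta$ on $B(0,6)$. Since $\tilde g_i$ is 2-Lipschitz, $\tilde g_i-\delta/8\le h_i\le\tilde g_i$. This proves part 2.

Let $z'\in B(z,r/2)$, and let $p$ not be local to $z$. Then
$$a_{i,p}(z')+b_{i,p}\le\hat g_i(z')-\varepsilon r^2/8+\beta=\hat g_i(z')-7\beta.$$
So only local points attain the maximum on $B(z,r/2)$. For any 2-Lipschitz convex function, the minimizer in (3.1) lies within $\delta/8$ of the argument. This proves part 1.

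If $(i,z)$ is clear, the winning piece stays maximal on $B(z,\delta/4)$, because slopes differ by at most 4. On $B(z,\delta/8)$, the function $h_i$ then equals the envelope of that one piece, which is affine. □

### A.3 Proof of Lemma 3.4

PROOF. There are $\exp(\text{poly})$ masks. By Gaussian tail bounds, they all have norm at most poly on an event $\mathcal E_2$ of probability at least $0.99$. By Lemmas 3.2 and 3.3, there is a deterministic $\Lambda=\text{poly}$, with $\Lambda\ge2$, such that on $\mathcal E_1\cap\mathcal E_2$:

- The function $\chi\cdot(h_i\circ A+N_i)$ is bounded by $\Lambda$ and has a $\Lambda$-Lipschitz gradient on $\mathbb R^d$.
- On $B(0,3)$ we have $N_i(x)=\langle\Pi x,\psi_i(x)\rangle$, where $\psi_i$ and its first two derivatives have norm at most $\Lambda$. Here $\psi_i$ is the $\varphi_c$-weighted sum of the slopes of the inner masks.

Put $\Gamma=\Lambda^2/\varepsilon$ and $q(x)=\|x\|^2+(\Gamma/\varepsilon)\|\Pi x\|^2$. Let $\Phi(t)=t^2/4$ for $0\le t\le9(1+\Gamma/\varepsilon)$, continued by its tangent line beyond that. Define
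$$H(x)=2\varepsilon\|x\|^2+\Gamma\|\Pi x\|^2+\varepsilon\,\Phi(q(x))+\Gamma(\|x\|-1)_+^2 .$$
All four terms are nonnegative and convex, with poly-Lipschitz gradients on $\mathbb R^d$. So $\nabla f_i$ is poly-Lipschitz, and it suffices to bound the Hessian from below almost everywhere.

*Strong convexity.* For $\|x\|<3$ and a unit vector $e$,
$$
\begin{aligned}
e^\top\nabla^2N_i(x)e&=2\langle\Pi e,D\psi_i(x)e\rangle+\langle\Pi x,D^2\psi_i(x)[e,e]\rangle\\
&\ge-2\Lambda\|\Pi e\|-\Lambda\|\Pi x\|\\
&\ge-2\varepsilon-\Gamma\|\Pi e\|^2-\Gamma\|\Pi x\|^2 .
\end{aligned}
$$
The first two terms of $H$ contribute $4\varepsilon+2\Gamma\|\Pi e\|^2$. The third contributes at least
$$2\varepsilon\Phi'(q(x))=\varepsilon q(x)\ge\Gamma\|\Pi x\|^2.$$
Since $\chi=1$ here and $h_i\circ A$ is convex, $\nabla^2f_i\succeq2\varepsilon I$.

For $\|x\|>3$, the last term of $H$ has Hessian at least $\frac43\Gamma I\succeq\Lambda I$. Hence $\nabla^2f_i\succeq4\varepsilon I$. This proves part 1.

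*Values.* Let $z^*$ minimize $G$ on $B(0,1)$. The masks vanish at $A^\top z^*$, so
$$\min F\le G^*+\tfrac\varepsilon2+\beta+2\varepsilon+\tfrac\varepsilon4\le G^*+3\varepsilon<2.$$
For $\|x\|>3$ we have $F(x)\ge4\Gamma-\Lambda>3$. Thus every $\varepsilon$-minimizer lies in $B(0,3)$, which proves part 2.

For $\|x\|\le3$, put $t=(\|x\|-1)_+$, so that $t\ge\|Ax-\bar z\|$. Then
$$
\begin{aligned}
F(x)&\ge G(\bar z)-5\beta+(\Gamma t^2-t)+(\Gamma\|\Pi x\|^2-\Lambda\|\Pi x\|)\\
&\ge G(\bar z)-5\beta-\tfrac1{4\Gamma}-\tfrac\varepsilon4\ \ge\ G(\bar z)-\varepsilon.
\end{aligned}
$$
Together with the bound on $\min F$, this proves part 3. □

### A.4 Proof of Lemma 3.6

PROOF. *Closed queries are clear.* Consider the simulation. Suppose query $t$ is in a closed cluster when it is made. Then $z_t$ is more than $2r$ from every query to the same component in an open cluster.

The simulator has drawn only bonuses local to queries in open clusters. So the bonuses local to $(i_t,z_t)$ are independent of its history. By Lemma 3.3, this pair fails to be clear with probability at most $\lambda\delta$.

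Open clusters stay open. Hence, except with probability $T\lambda\delta=0.01$, at all times every query in a closed cluster is clear.

*A shift of the masks.* Fix bonuses in $\mathcal E_1$, a time $t$, and a transcript in which all queries in closed clusters are clear. We construct a vector $\Delta=(\Delta_{i,c})$, with $\Delta_{i,c}\in\mathcal L_c$, such that
$$\langle\omega_s,\Delta\rangle=\sigma_s-\hat\sigma_s\quad\text{for all }s\le t,\qquad\|\Delta\|\le C_1\sqrt{Td}.\tag{A.1}$$

Link two queries if they have the same component index and their points $x$ lie in a common cell. Call the connected components *groups*. Cells have diameter at most $\delta/16\le2r$, so each group lies within one cluster. Different groups touch disjoint sets of pairs $(i,c)$.

For each group, we assign one affine function $\ell$ to all pairs that it touches. Untouched pairs receive 0. Since $\sum_c\varphi_c=1$, every query $s$ of the group then satisfies
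$$\langle\omega_s,\Delta\rangle=\partial_{j_s}[\chi\ell](x_s).$$

For a group in an open cluster, take $\ell=0$. Lemma 3.3 gives $\hat\sigma_s=\sigma_s$, as required.

A group in a closed cluster has at most $k-1\le c_0d$ queries, all clear. Linked queries are within $\delta/16$ of each other. By Lemma 3.3, $h_i\circ A$ therefore agrees with a single affine function $\ell^\circ$ near all of them. Its coefficient vector has norm $O(1)$. There are two cases.

- All its queries have $\|x_s\|<4$. Then $\chi=1$ near them. Lemma 3.1 gives $u\in V^\perp$ of norm $O(1)$ that matches the slope of $\ell^\circ$ on every coordinate queried in the group. Take $\ell=\langle u,\cdot\rangle$, which belongs to every $\mathcal L_c$.
- Some query has $\|x_s\|\ge4$. Every touched cell lies within $T\delta/16<1$ of that point, so it is outer. Take $\ell=\ell^\circ$.

In both cases $\langle\omega_s,\Delta\rangle=\sigma_s$, while $\hat\sigma_s=0$. At most $T(d+1)$ pairs are touched, and each receives a function of norm $O(1)$. This proves (A.1) with an absolute $C_1$.

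*Coupling.* Give both runs the same bonuses and the same random seed for the algorithm, and condition on these.

In the true run, the past reveals exactly the projection of $U$ onto the span of $\omega_1,\dots,\omega_{t-1}$. The orthogonal part remains $M$ times a standard Gaussian. This follows by induction on $t$, since each $\omega_s$ is determined by earlier answers. So the true conditional law of $y_t$ is (3.4) with $\sigma$ in place of $\hat\sigma$.

Suppose the runs agree so far and (A.1) holds. Their next answers are normal with the same standard deviation $M\|\omega_t^\perp\|$. The means differ by
$$(\sigma_t-\hat\sigma_t)-\sum_{s<t}\alpha_s(\sigma_s-\hat\sigma_s)=\langle\omega_t^\perp,\Delta\rangle.$$
If $\omega_t^\perp=0$, the answers are equal. Otherwise their total variation distance is at most $\|\Delta\|/M\le1/(100T)$.

Couple the answers maximally at each step. Summing over the steps and adding the $0.01$ from the first part proves the lemma. □

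### A.5 Proof of Lemma 4.1

PROOF. All components equal one random function $g$. For levels $l=0,\dots,L-1$, set
$$w_l=8^{-l},\qquad r_l=8^{-l}/\sqrt m,\qquad v_l=w_lr_l/3.$$
Note that $\varepsilon\le w_lr_l/100$. Draw independent uniform signs $s_{l,j}$ and independent uniform offsets $\theta_{l,j}\in[0,\varepsilon]$. Define centers by $o_0=0$ and $o_{l+1}=o_l+r_ls_l/2$. Let $g$ be the maximum of all the functions
$$a_{l,j}(z)=v_l+\theta_{l,j}-w_ls_{l,j}(z_j-o_{l,j}),\qquad u_l(z)=v_l+w_l(\|z-o_l\|_\infty-r_l).$$
It is convex and 1-Lipschitz, with $0\le g(0)\le1$.

For $l'\ge l$ we have $\|o_{l'}-o_l\|_\infty\le\frac47r_l$. Also $s_{l,j}(o_L-o_l)_j\ge\frac37r_l$. Hence $o_L\in B(0,1)$ and $g(o_L)\le0$.

Every function of a level $l'>l$ is at most
$$w_lr_l\big(\tfrac1{192}+\tfrac1{100}+\tfrac14\big)+w_l(\|z-o_l\|_\infty-r_l)_+\le\max\{v_l,u_l(z)\}-\varepsilon.\tag{A.2}$$

*An auxiliary game.* Answer a query at $z$ by revealing pairs $(l,j)$ one at a time, together with their signs and offsets. Use the smallest level $l$ that has an unrevealed pair. Within it, take the unrevealed pair with the largest *potential* $v_l+\theta_{l,j}+w_l|z_j-o_{l,j}|$.

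Call this a *hit* if $s_{l,j}(z_j-o_{l,j})\le0$, so that $a_{l,j}(z)$ equals its potential. Stop at a hit, or when every pair is revealed. Return the maximum, on $B(z,\rho)$, of the revealed functions $a$ and of $u_0,\dots,u_l$.

Each newly revealed sign is uniform given all offsets and all previously revealed signs. So a query reveals at most two pairs in expectation.

*The answers are usually correct.* After a hit, (A.2) and $\varepsilon>2\rho$ show that later levels do not matter on the ball. The unrevealed pieces of level $l$ do not matter either, unless two pairs of one level, both unrevealed when the query began, have potentials within $2\rho$.

To bound this event, condition on all signs and on the history. The history imposes only separate upper bounds on the unrevealed offsets. They are therefore independent and uniform on intervals starting at 0. Except with probability $0.01$, all offsets exceed $\varepsilon'=\varepsilon/(100mL)$, and then all these intervals always have length at least $\varepsilon'$.

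For any history with such intervals, two given potentials are within $2\rho$ with probability at most $4\rho/\varepsilon'$. Over at most $mL$ queries, an incorrect answer thus has probability at most
$$0.01+mL\cdot Lm^2\cdot4\rho/\varepsilon'\le0.02.$$

*Conclusion.* Suppose fewer than $mL/8$ queries are made, and treat the output as one more query. If it produces a hit, its value is at least $v_{L-1}>5\varepsilon$. So success requires all $mL$ pairs to be revealed. The expected number revealed is at most $mL/2$. By Markov's inequality, the success probability is at most $0.5+0.02<0.6$. □

### A.6 Proof of Lemma 4.2

PROOF. Set
$$\tau=4\sqrt{\frac{\ln(400nm)}m}\le\frac13,\qquad K=\Big\lfloor\frac1{3\tau}\Big\rfloor,\qquad\gamma=\tau\sqrt K,\qquad\theta=2\tau\gamma .$$
With $\rho=1/m$ and $\varepsilon=1/(nm)$, we have $\rho\le\tau\gamma/6$ and $5n\varepsilon\le\theta/2$.

Draw a uniformly random orthonormal sequence $v_1,\dots,v_K$ and independent uniform *owners* $i_1,\dots,i_K\in[n]$. For $0\le t\le K$, define
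$$D_t=\{p:\|p\|\le1,\ |\langle p,v_l\rangle|\le\tau\text{ for }l\le t\},\qquad W_t(z)=\max_{p\in D_t}\Big\{\langle p,z\rangle-\frac\gamma2\|p\|^2\Big\},$$
and put $W=W_K$. The maximizer $p_t(z)$ is the projection of $z/\gamma$ onto $D_t$, so it is $1/\gamma$-Lipschitz. Let $P_t$ be the projection onto the orthogonal complement of $v_1,\dots,v_t$. Taking $p$ along $P_tz$ gives $W_t(z)\ge\|P_tz\|-\gamma/2$.

Define the *links* and the components by
$$e_1(z)=\tfrac12\big(K^{-1/2}-\langle v_1,z\rangle\big),\qquad e_l(z)=\tfrac12\big(\langle v_{l-1}-v_l,z\rangle-\theta\big)\quad(l\ge2),$$
$$g_i=\max\{0,\ W-\gamma,\ e_l\text{ for all }l\text{ with }i_l=i\}.$$
This is a base instance. Every component vanishes at the unit vector $K^{-1/2}\sum_lv_l$, so $G^*=0$.

*Typical points.* Call $z$ *$t$-typical* if, for all $l>t$,
$$|\langle v_l,p_t(z)\rangle|\le\tfrac\tau2\qquad\text{and}\qquad|\langle v_l,z\rangle|\le\tfrac\tau2\|P_tz\|.$$
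Let $z$ be $t$-typical and $z'\in B(z,\rho)$. Then $p_t(z')\in D_K$, so $W(z')=W_t(z')$. Moreover, for $l>t$,
$$|\langle v_l,z'\rangle|\le\tfrac\tau2\big(W(z')+\tfrac\gamma2+\rho\big)+\rho\le\tfrac\tau2\big(W(z')-\gamma\big)+\tfrac\theta2.\tag{A.3}$$
Hence $e_l\le\max\{0,W-\gamma\}$ on the ball for every $l\ge t+2$.

If $t<K$, a $t$-typical point $z$ is not a solution. Indeed, $G(z)\le5\varepsilon$ would give $g_i(z)\le\theta/2$ for all $i$. The links would then give $\langle v_K,z\rangle\ge K^{-1/2}-(2K-1)\theta$, while (A.3) would give $\langle v_K,z\rangle<\theta$. Together these imply $1<4\tau^2K^2\le4/9$, which is false.

*An auxiliary game.* Start at stage $t=0$. At stage $t$, answer a query $(i,z)$ with the maximum of $0$, $W_t-\gamma$, and the links $e_l$ with $l\le t+1$ and $i_l=i$. If $t<K$ and $i=i_{t+1}$, reveal $v_{t+1}$ and move to stage $t+1$. The answer is correct whenever $z$ is $t$-typical.

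Given the history at stage $t$, each $v_l$ with $l>t$ is uniform on the unit sphere of a subspace of dimension $m'\ge m/2$. On such a sphere, $\Pr(|\langle v,p\rangle|>s)\le2e^{-m's^2/2}$ for $\|p\|\le1$ [3]. So a query, or the output, is atypical with probability at most
$$4Ke^{-m\tau^2/16}=\frac K{100nm}.$$
Suppose at most $nK/12$ queries are made. Since $K^2\le m/144$, all of them and the output are typical except with probability $0.01$.

Until stage $t$ ends, the answers use $i_{t+1}$ only through the fact that it has not been queried during that stage. So the stage ends within $n/4$ queries with probability at most $1/4$. Reaching stage $K$ within the budget requires at least $2K/3$ such short stages. By Markov's inequality, this has probability at most $3/8$.

The success probability is therefore below $0.6$. Finally, $nK/12\ge n/(72\tau)$, which is the stated bound. □

### A.7 Proof of Proposition 4.4

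PROOF. We use Grünbaum's theorem [12]: a halfspace that does not contain the centroid of a convex body in its interior contains at most a $1-1/e$ fraction of its volume.

*Part 1.* Start from $B(0,2)$ and repeatedly cut at the centroid using $\nabla F$, at $nd$ queries per cut. A cut at distance more than $\kappa^{-2}$ from $x^*$ preserves $B(x^*,\kappa^{-3})$. So within $O(d\log\kappa)$ steps some centroid has $\|\nabla F\|\le1/\kappa$. That point is within $1/\kappa$ of $x^*$.

*Part 2.* Put $\zeta=1/(10\kappa^2)$. By smoothness, $d+1$ values give $\nabla f_i(x)$ to any accuracy. For $x\in B(0,1)$, they therefore give an affine $\ell\le f_i$ on $B(0,1)$ with $\ell(x)\ge f_i(x)-\zeta$.

Compute such a minorant at 0 for each $i$, with slope error at most 1. Subtract it from $f_i$, and add the average of the linear parts back to every component. Then $F$ changes only by a constant. On the unit ball, each $f_i$ is now $R$-Lipschitz and bounded by $R=5\kappa$.

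To test a threshold $\gamma$, maintain two convex bodies.

- $X$ starts as the set of $(x,t)\in B(0,1)\times[-2R,2R]^n$ with $\frac1n\sum t_i\le\gamma$.
- $Y$ starts as the set of tuples of affine functions $(a_i)$, each with coefficient norm at most $10R$, such that $\frac1n\sum a_i\ge\gamma+2\zeta$ on $B(0,1)$.

At the two centroids, some $i$ has $a_i(x)\ge t_i+2\zeta$. Query $f_i(x)$. If $f_i(x)<a_i(x)$, cut $Y$ by the constraint $a_i'(x)\le f_i(x)$ on its points $a'$. Otherwise compute a minorant $\ell$ at $x$, and cut $X$ by the constraint $\ell(x')\le t_i'$ on its points $(x',t')$. Either cut removes the corresponding centroid.

If $\min F\le\gamma-\zeta$, then $X$ retains every point with $x\in B(0,1)\cap B(x^*,\zeta/(4R))$ and $t_i-f_i(x^*)\in[\zeta/2,\zeta]$ for all $i$. In that case it keeps positive volume and is cut $O((n+d)\log\kappa)$ times.

Let $\bar f_i\ge f_i$ be the largest convex $R$-Lipschitz function on the ball that agrees with $f_i$ at 0 and at the points of its cuts to $Y$. Suppose $\frac1n\sum\bar f_i\ge\gamma+3\zeta$ on the ball. The optimality conditions give affine minorants $\bar a_i\le\bar f_i$, with slopes of norm at most $R$, whose average satisfies the same inequality. Then $Y$ retains every tuple with $\bar a_i-\zeta\le a_i\le\bar a_i$ on the ball. In that case it keeps positive volume and has been cut $O(nd\log\kappa)$ times.

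Run until one body has zero volume or exceeds its count. If it is $X$, then $\min F>\gamma-\zeta$. If it is $Y$, then the minimizer of $\sum\bar f_i$ has $F<\gamma+3\zeta$. The test costs $O((nd+d^2)\log\kappa)$ values.

Bisection over $\gamma\in[-R,R]$ takes $O(\log\kappa)$ tests. It produces $\hat x$ with $F(\hat x)-\min F\le5\zeta$, and hence $\|\hat x-x^*\|\le1/\kappa$. □
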